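# Regularity of a Multidimensional Principal–Agent Problem with Nonseparable Effort Costs and State-Dependent Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic control problem attached to a multidimensional continuous-time principal–agent model. Qian and Qiao proved that its value function lies in $W^{2,1}_{\infty,loc}$ when the volatility is constant and diagonal and the effort cost is separable and obeys several curvature conditions. Under weaker assumptions than theirs on the utilities and the liquidation function, we prove this regularity for every nonnegative superlinear $C^1$ cost and every bounded, uniformly nondegenerate volatility $\sigma(x)$ with two bounded continuous derivatives. The main step is a semiconvexity estimate that needs no bound on the contract's sensitivity. It is obtained by rotating the noise and changing time at random. An example with a risk-neutral principal shows that the second derivatives can be discontinuous in this class. For constant volatility and under a concavity condition, which covers the model of Qian and Qiao, we also show that the value function is $C^{2,1}$ and that there is a unique optimal control, which is adapted to the output.

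## 1 Introduction

A principal who hires an agent observes the output of a project, but not the effort behind it. She must therefore provide incentives through a payment that depends on the output. Stronger incentives raise effort, but they also expose the agent to risk, for which he must be compensated.

The continuous-time theory begins with Holmström and Milgrom [6]. Sannikov [18] and Cvitanić, Possamaï and Touzi [4] reduce the principal's problem to the control of the output and the agent's continuation utility. The resulting Hamilton–Jacobi–Bellman (HJB) equation is fully nonlinear and degenerate, and an unbounded control, the sensitivity of the contract, enters its second-order coefficients.

Regularity is known mainly when the dimension can be reduced. Possamaï and Touzi [16] and Bovo, De Angelis and Villeneuve [1] work with one state variable. Huang and Touzi [7] replace the HJB equation by a backward SDE when the agent is risk neutral or both utilities are exponential. Chen, Qian and Qiao [3] construct a classical solution for scalar output and quadratic cost. Kršek and Possamaï [11] avoid the question by allowing randomisation.

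The closest work is that of Qian and Qiao [17]. They prove $W^{2,1}_{\infty,loc}$ regularity in any dimension for a constant diagonal volatility, an increasing concave liquidation function, and costs $\sum_i c_i(\lambda_i)$. Each $c_i'$ must be convex, log-concave and subexponential, with $c_i'(0)=c_i''(0)=0$. Their proof uses the concavity of the value function and solves the first-order condition coordinate by coordinate. They leave nonseparable costs and more general volatilities open.

In this paper we settle both questions for time-homogeneous coefficients. We assume throughout that the principal has bounded absolute risk aversion, that the agent's marginal utility is bounded above and away from zero, and that the data satisfy the derivative bounds of Section 2.

- **General costs and volatilities.** Theorem 4.1, our main result, gives $W^{2,1}_{\infty,loc}$ regularity for every nonnegative superlinear $C^1$ cost. The volatility may be any bounded, uniformly nondegenerate matrix with two bounded continuous derivatives in the output, and it may be controlled. The liquidation function need not be monotone or concave. Nonsmooth costs and arbitrary closed effort sets are also covered if the volatility is independent of the output or the principal is uniformly risk averse.
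- **Sharpness.** Theorem 4.2 gives a model in this class, with a risk-neutral principal and cost $\frac34\lambda^{4/3}$, whose value function is not $C^2$ in space.
- **The concave case.** For constant volatility and under a concavity condition, Theorem 5.1 gives a classical solution and a unique optimal control. It applies to the $C^3$ costs of [17], also with correlated noise, and to some nonseparable costs.

For bounded controls, the route to bounded second derivatives is due to Krylov [12, 13]: one proves semiconvexity and then uses controls whose diffusions span the state space. When $\sigma$ depends on the output, the usual semiconvexity constant grows with the bound on the sensitivity, and our task is to remove this dependence. While effort is expensive, we rotate the noise and change the clock so that neighbouring continuation utilities have identical martingale parts. While it is cheap, we bring the clocks back together. Rotations and time changes come from Krylov's method of quasiderivatives [14, 19]; see also [2]. The new point is that near-optimality leaves enough cheap time, at every scale near maturity, to correct the clocks.

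In the concave case we identify the Hessian with the value of a quadratic problem, as Kramkov and Sîrbu [10] do in utility maximisation and Li and Yu [15] do for linear dynamics.

Section 2 describes the model. Section 3 proves uniform estimates for finite control sets. Section 4 states the main theorem and its sharpness, Section 5 treats the concave case, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Model setup

### 2.1 Principal–agent problem

The agent chooses an effort $\lambda\in\mathbb R^d$ and possibly a volatility action $\nu$ in a Euclidean space. The output follows
$$dX_s=(b(X_s)+\lambda_s)\,ds+\sigma(X_s,\nu_s)\,dB_s,\tag{1}$$
where $B$ is a $d$-dimensional Brownian motion. The agent bears a running cost and values a terminal payment through $U_A$. The principal values the liquidation proceeds $\ell(X_T)$, less this payment, through $U_P$. Put $V=U_A^{-1}$ and fix $\Lambda\ge1$.

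**Assumption 1.** The functions $U_P,V:\mathbb R\to\mathbb R$ and $\ell:\mathbb R^d\to\mathbb R$ are $C^2$, and
$$U_P'>0,\quad 0\le -U_P''\le\Lambda U_P',\quad \Lambda^{-1}\le V'\le\Lambda,\quad 0\le V''\le\Lambda,\quad |\nabla\ell|+|\nabla^2\ell|\le\Lambda.$$

**Assumption 2.** The coefficients $b$ and $\sigma$ are continuous, and $C^2$ in $x$. They and their first two $x$-derivatives are bounded by $\Lambda$, and $\Sigma:=\sigma\sigma^\top\ge\Lambda^{-1}I$.

### 2.2 The associated control problem

As in [17], we study the control problem suggested by the reduction of [4]. Let $\mathcal U$ be a Borel set of quadruples $u=(\lambda,\nu,z,k)$. Here $z\in\mathbb R^d$ is the sensitivity that induces the action, and $k\ge0$ is the cost of the action. The continuation utility follows
$$dY_s=k_s\,ds+z_s^\top\sigma(X_s,\nu_s)\,dB_s.\tag{2}$$
We omit $\nu$ when the volatility is uncontrolled. The formulation in [17] corresponds to
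$$\mathcal U_c=\{(\lambda,\nabla c(\lambda),c(\lambda)):\lambda\in[0,\infty)^d\}.$$

Write $\xi=(x,y)$ and $\xi_s=(X_s,Y_s)$. Let $e_y$ be the unit vector in the $y$ direction, let $D$ denote differentiation in $\xi$, and set
$$\pi(\xi)=\ell(x)-V(y),\qquad g=U_P(\pi),\qquad \rho=U_P'(\pi).$$
A control on $[t,T]$ is *admissible* if it is $\mathcal U$-valued, is progressively measurable for the augmented filtration of $B_\cdot-B_t$, and satisfies $E\int_t^T(k+|z|^2)\,ds<\infty$. For $\xi_t=\xi$, define
$$J(t,\xi;u)=E\,g(\xi_T),\qquad w(t,\xi)=\sup_uJ(t,\xi;u).$$

**Assumption 3.** The set $\mathcal U$ contains two points $u_1,u_2$ with $z_1\ne z_2$, and $\sup_{\mathcal U}(|\lambda|-\epsilon k)<\infty$ for every $\epsilon>0$. Moreover, at least one of the following holds:

(a) $z$ is bounded on $\{u\in\mathcal U:k\le R\}$ for every $R$;

(b) $\sigma$ does not depend on $x$;

(c) $-U_P''\ge U_P'/\Lambda$.

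**Remark 1.** If $c\ge0$ is $C^1$ on $[0,\infty)^d$ and $c(\lambda)/|\lambda|\to\infty$, then $\mathcal U_c$ satisfies Assumption 3 with alternative (a), because the sublevel sets of $c$ are compact. In particular, the hypotheses of [17] imply Assumptions 1–3, since a concave $\ell$ of linear growth is Lipschitz.

Alternatives (b) and (c) allow any proper, lower semicontinuous, superlinear $c:\mathbb R^d\to[0,\infty]$. One then takes all triples $(\lambda,z,c(\lambda))$ in which $\lambda$ maximises $z\cdot\lambda-c(\lambda)$.

The generator of (1)–(2) is
$$\mathcal L^u\varphi=\tfrac12\operatorname{Tr}[a(x,u)D^2\varphi]+(b+\lambda)\cdot\varphi_x+k\varphi_y,\qquad a(x,u)=\begin{pmatrix}I\\ z^\top\end{pmatrix}\Sigma(x,\nu)\begin{pmatrix}I& z\end{pmatrix}.$$
Unless stated otherwise, constants $C$ depend only on $d,T,\Lambda,\mathcal U,u_1,u_2$. We write $\pi_s=\pi(\xi_s)$ and $\rho_s=\rho(\xi_s)$, and $E_\tau$ denotes conditional expectation at a stopping time $\tau$. Assumption 1 gives
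$$\rho(\xi')\le e^{C|\xi'-\xi|}\rho(\xi),\qquad |Dg|+|D^2g|\le C\rho,\qquad -g_y\ge\rho/\Lambda.\tag{3}$$

**Lemma 1.** There is $N>0$ such that $\mathcal L^u\pi\le N-k/(2\Lambda)$ on $\mathcal U$, and such that the functions $G^\pm(t,\xi)=U_P(\pi(\xi)\pm N(T-t))$ have the following properties. Every admissible control satisfies
$$E_\tau\pi_T\le\pi_\tau+N(T-\tau),\qquad E_\tau g(\xi_T)\le G^+(\tau,\xi_\tau).$$
Every bounded control that equals $u_1$ after $\tau$ satisfies $E_\tau g(\xi_T)\ge G^-(\tau,\xi_\tau)$. Finally, $|G^\pm-g|\le C(T-t)\rho$.

*Proof.* Since $V''\ge0$, we have $\mathcal L^u\pi\le C+\Lambda|\lambda|-k/\Lambda$, and Assumption 3 gives the first claim. The martingale part of $\pi_s$ is square integrable, so the next two bounds follow from Itô's formula and Jensen's inequality. For large $N$,
$$(\partial_t+\mathcal L^{u_1})G^-\ge(N-C)\,U_P'(\pi-N(T-t))\ge0,$$
which gives the lower bound. The last claim holds because $\log U_P'$ is Lipschitz. ∎

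## 3 Model restriction

Choose increasing finite sets $\mathcal U_n\subset\mathcal U$ that contain $u_1,u_2$ and have dense union. Let $w^n$ be the value over $\mathcal U_n$-valued controls.

We use the following standard facts [5, Sections IV.7 and V.3]. For a compact control set, bounded coefficients with bounded derivatives in the state, and a bounded uniformly continuous reward, the value function is continuous and does not depend on the filtered space carrying the Brownian motion. It satisfies the dynamic programming principle and is a viscosity solution of the HJB equation. These facts extend to $w^n$ by cutting off $g$, since $|g|\le Ce^{C|\xi|}$ for some $C$ and, for fixed $n$, each exponential moment of the state is bounded uniformly in the control.

The following proposition is the core of the paper.

**Proposition 1.** Under Assumptions 1–3, $w^n\in W^{2,1}_{\infty,loc}$, and almost everywhere
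$$|w^n_t|+|Dw^n|+|D^2w^n|\le C\rho,\qquad -w^n_y\ge\rho/C.\tag{4}$$
The constant $C$ does not depend on the finite set $\mathcal U_n$.

Call a $\mathcal U_n$-valued control *efficient* if $E_sg(\xi_T)\ge G^-(s,\xi_s)$ for all $s$. Fix one valid alternative in Assumption 3. Put $\hat k=k+|z|^2$ in case (c), and $\hat k=k$ otherwise. The next lemma, proved in Appendix A, replaces a pointwise bound on the optimal effort.

**Lemma 2.** The value $w^n(t,\xi)$ is the supremum of $J$ over efficient controls. There are constants $C_0\ge1$, $q>1$ and $\kappa>0$, independent of $\mathcal U_n$, such that every efficient control and every stopping time $\tau\in[t,T]$ satisfy
$$E_\tau\int_\tau^T(1+k_s)\,ds\le C_0(T-\tau),\qquad E\exp\Big(\kappa\int_t^T\hat k_s\,ds\Big)\le2,\tag{5}$$
$$E\rho_T\ge\rho_t/C,\qquad E\rho_\tau^q\le C\rho_t^q.\tag{6}$$

*Proof of Proposition 1.* Fix $t<T$, a point $\xi$, and an efficient control $u$ with state process $\xi_s$. Put $p=2q/(q-1)$. Define the set of expensive times by
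$$\mathcal T=\{s:k_s>2pC_0\}\quad\text{in case (a)},\qquad \mathcal T=\emptyset\quad\text{in cases (b) and (c)}.$$

**Step 1: We construct a coupling.** For unit vectors $e,e'$ with $e\cdot e'>0$, set
$$O(e,e')=(I-2e'e'^\top)\Big(I-\frac{(e+e')(e+e')^\top}{1+e\cdot e'}\Big).$$
This product of two reflections is orthogonal, maps $e$ to $e'$, and equals $I$ when $e=e'$.

Let $\delta_0\in(0,1/2]$ be a small constant. For $|x'-X_s|\le\delta_0$ and $|\theta|\le\delta_0$, put $v=\sigma(X_s,\nu_s)^\top z_s$ and $v'=\sigma(x',\nu_s)^\top z_s$, and define
$$A_s(x',\theta)=\begin{cases}\dfrac{|v|}{|v'|}\,O\Big(\dfrac v{|v|},\dfrac{v'}{|v'|}\Big),&s\in\mathcal T,\\[2mm] \sqrt{1-\theta}\;I,&s\notin\mathcal T.\end{cases}$$
If $s\in\mathcal T$ and $z_s=0$, take $A_s=I$.

The first expression depends on $z_s$ only through its direction. By Assumption 2, we can therefore choose $\delta_0$ so that $A_s$ is well defined and its first two derivatives in $(x',\theta)$ are bounded by $C$. We have $A_s(X_s,0)=I$, and $A_sA_s^\top=r_sI$ with $C^{-1}\le r_s\le C$. The construction ensures that
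$$z_s^\top\sigma(x',\nu_s)A_s=z_s^\top\sigma(X_s,\nu_s)\qquad\text{for }s\in\mathcal T.\tag{7}$$

For $|h|<\delta_0$, start the processes $(t^\pm_s,\xi^\pm_s)$ from $(t,\xi\pm h)$ and let them solve
$$\begin{aligned}
dt^\pm_s&=r^\pm_s\,ds,\\
dX^\pm_s&=r^\pm_s(b(X^\pm_s)+\lambda_s)\,ds+\sigma(X^\pm_s,\nu_s)A^\pm_s\,dB_s,\\
dY^\pm_s&=r^\pm_sk_s\,ds+z_s^\top\sigma(X^\pm_s,\nu_s)A^\pm_s\,dB_s.
\end{aligned}$$
Here $A_s^\pm$ and $r_s^\pm$ are evaluated at $(X^\pm_s,\theta^\pm_s)$, where
$$\theta^\pm_s=\frac{t^\pm_s-s}{T-s}$$
is the relative error of the clock. For $\epsilon\in(0,1]$, to be chosen later, set $\eta^\pm=(X^\pm-X,\ \epsilon(Y^\pm-Y))$. Fix $\delta\in(0,T-t)$. Let $\tau$ be the first time that one of $|\eta^\pm|,|\theta^\pm|$ reaches $\delta_0$, capped at $T-\delta$. Up to $\tau$ the system has Lipschitz coefficients, and $0<T-t^\pm_s\le2(T-s)$.

After $\tau$, continue the perturbed systems with $A^\pm=I$ and the control $u_1$. By Lévy's theorem, $\int A^\pm dB$ is a Brownian motion in the clock $t^\pm$. In that clock, $\xi^\pm$ solves (1)–(2) with a $\mathcal U_n$-valued control. Since $w^n$ does not depend on the filtered space, Lemma 1 yields
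$$w^n(t,\xi\pm h)\ge E\,G^-(t^\pm_\tau,\xi^\pm_\tau).\tag{8}$$

**Step 2: We estimate first and second differences.** Let $(\eta,\theta,f)$ stand for either $(\eta^\pm,\theta^\pm,0)$ or
$$\Big(\eta^++\eta^-,\ \ \theta^++\theta^-,\ \ \sum_\pm\big(|\eta^\pm|^2+1_{\mathcal T^c}|\theta^\pm|^2\big)\Big).$$
Write $d\eta=\alpha\,ds+\beta\,dB$, and put $m=1+|\lambda|+\epsilon\hat k$. We claim that, up to $\tau$ and with $C$ independent of $\epsilon$,
$$\begin{gathered}|\alpha|\le Cm(|\eta|+f)+C|\theta|,\qquad |\beta|\le C\sqrt m\,(|\eta|+f)+C|\theta|,\\ (T-s)|\dot\theta|\le1_{\mathcal T}\big(|\theta|+C|\eta|+Cf\big).\end{gathered}\tag{9}$$

The coefficients of $\eta^\pm$ are $C^2$ functions of $(X^\pm-X,\theta^\pm)$ that vanish at the origin. The same is true of $r^\pm-1$, and
$$(T-s)\dot\theta^\pm=\theta^\pm+r^\pm-1.$$
Thus (9) follows from Taylor's formula and the following observations.

- On $\mathcal T$, the coefficients of $\eta^\pm$ and the rates $r^\pm$ do not depend on $\theta^\pm$. By (7), $Y^\pm-Y$ has no martingale part there. The first two derivatives of the drift are bounded by $Cm$, and those of the diffusion coefficient by $C$.
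- Off $\mathcal T$, we have $r^\pm=1-\theta^\pm$, so $\dot\theta^\pm=0$. In case (a), the quantities $k,\lambda,z$ are bounded there by $C$.
- In cases (b) and (c), $\theta^\pm\equiv0$ and $A^\pm\equiv I$. The diffusion coefficient of the last component of $\eta$ vanishes in case (b). It is at most $C\epsilon|z|(|\eta|+f)$ in case (c).

Let $Q_s=E_s\int_s^T(1+k_v)\,dv$. This process has drift $-(1+k_s)$, and $T-s\le Q_s\le C_0(T-s)$ by (5). Take $j\in\{p,2p\}$. Since $\theta$ has finite variation, the drift of $Q|\theta|^j$ is at most
$$-(1+k)|\theta|^j+jC_01_{\mathcal T}|\theta|^{j-1}\big(|\theta|+C|\eta|+Cf\big)\le-\tfrac12|\theta|^j+C(|\eta|^j+f^j).$$
Here we used Young's inequality and the fact that $k>jC_0$ on $\mathcal T$. By (9), the drift of $|\eta|^j$ is at most $Cm(|\eta|^j+f^j)+C|\theta|^j$.

Add a large multiple of $Q|\theta|^j$ to $|\eta|^j$, and discount the sum by $\mathcal D_s=\exp(-C_1\int_t^sm_v\,dv)$. For a large $C_1$ independent of $\epsilon$, we obtain
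$$E\big[\mathcal D_\tau(|\eta_\tau|^j+Q_\tau|\theta_\tau|^j)\big]+E\int_t^\tau\mathcal D\,(m|\eta|^j+|\theta|^j)\,ds\le|\eta_t|^j+CE\int_t^\tau\mathcal D\,mf^j\,ds.\tag{10}$$

For the first differences take $j=2p$. The right side of (10) is then at most $|h|^{2p}$. For the second difference take $j=p$. Now $\eta_t=0$, and
$$mf^p\le C\sum_\pm\big(m|\eta^\pm|^{2p}+|\theta^\pm|^{2p}\big),$$
because $m\le C$ off $\mathcal T$ in case (a), while $\theta^\pm=0$ in the other cases. So the right side is at most $C|h|^{2p}$, by the estimate for the first differences. Consequently the random variable
$$Z=|\eta^+_\tau+\eta^-_\tau|+\sum_\pm\big(|\eta^\pm_\tau|^2+(T-\tau)|\theta^\pm_\tau|^2\big)$$
satisfies $E[\mathcal D_\tau Z^p]\le C|h|^{2p}$.

Now fix $\epsilon=\min\{1,\kappa/(2C_1)\}$. Assumption 3 gives $C_1m\le C+\kappa\hat k$, so $E\mathcal D_\tau^{-1}\le C$ by (5). Since $1/q+2/p=1$, Hölder's inequality and (6) give
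$$E[\rho_\tau Z]\le(E\rho_\tau^q)^{1/q}\big(E[\mathcal D_\tau Z^p]\big)^{1/p}(E\mathcal D_\tau^{-1})^{1/p}\le C\rho(\xi)|h|^2.\tag{11}$$

**Step 3: We prove semiconvexity.** The definition of $\tau$ implies $T-\tau\le\delta+CZ$ and $|\xi^\pm_\tau-\xi_\tau|\le C$. By (8), Lemma 1, (3) and Taylor's formula,
$$\begin{aligned}
w^n(t,\xi+h)+w^n(t,\xi-h)-2J(t,\xi;u)&\ge E\big[g(\xi^+_\tau)+g(\xi^-_\tau)-2g(\xi_\tau)-C\rho_\tau(T-\tau)\big]\\
&\ge-CE[\rho_\tau(Z+\delta)].
\end{aligned}$$
Apply (6) and (11), let $\delta\downarrow0$, and take the supremum over efficient controls. This shows that $D^2w^n\ge-C\rho I$ in the sense of distributions.

**Step 4: We derive the remaining bounds.** On the unit ball around $\xi$, the function
$$w^n(t,\cdot)-g(\xi)+C\rho(\xi)|\cdot-\xi|^2$$
is convex and bounded in absolute value by a multiple of $\rho(\xi)$. Hence $|Dw^n|\le C\rho$.

Lowering $y$ by $\delta\le1$ lowers $Y_T$ by $\delta$. By (3) and (6), this raises the payoff of any efficient control by at least $\delta\rho(\xi)/C$. Thus $-w^n_y\ge\rho/C$.

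By Lemma 1, $w^n(T-\delta,\cdot)$ lies between $g(\cdot+\Lambda N\delta e_y)$ and $g(\cdot-\Lambda N\delta e_y)$. Dynamic programming and time homogeneity then give
$$w^n(t,\xi+\Lambda N\delta e_y)\le w^n(t-\delta,\xi)\le w^n(t,\xi-\Lambda N\delta e_y),$$
so $|w^n_t|\le C\rho$.

Ishii [8] proves that a continuous viscosity supersolution of a linear degenerate elliptic equation, with $C^{1,1}$ second-order and Lipschitz first-order coefficients, is a distributional supersolution. Hence $w^n_t+\mathcal L^uw^n\le0$ in distributions for every $u\in\mathcal U_n$. With $\bar a=a(\cdot,u_1)+a(\cdot,u_2)$, the preceding bounds give $\operatorname{Tr}[\bar aD^2w^n]\le C\rho$. Since $z_1\ne z_2$, every $h=(h_x,h_y)$ satisfies
$$h^\top\bar ah\ge\Lambda^{-1}\big(|h_x+h_yz_1|^2+|h_x+h_yz_2|^2\big)\ge|h|^2/C.$$
The positive semidefinite matrix measure $D^2w^n+C\rho I$ therefore has trace at most a multiple of $\rho\,dt\,d\xi$. This proves (4). ∎

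## 4 Regularity of $w$

We now return to the full control set. The next two theorems are proved in Appendices B and C.

**Theorem 4.1.** Suppose that Assumptions 1–3 hold.

(i) We have $w\in W^{2,1}_{\infty,loc}([0,T]\times\mathbb R^{d+1})$, and almost everywhere
$$|w_t|+|Dw|+|D^2w|\le C\rho,\qquad -w_y\ge\rho/C.$$
The same $C$ works for every Borel subset of $\mathcal U$ that contains $u_1,u_2$.

(ii) We have $w(T,\cdot)=g$, and almost everywhere
$$\sup_{u\in\mathcal U}\frac{w_t+\mathcal L^uw}{1+k+|z|^2}=0.\tag{12}$$

(iii) The value is unchanged if the controls are required to be piecewise constant, finitely valued and adapted to the output.

Equation (12) is Krylov's normalised form of the HJB equation for unbounded controls [12]. The admissible class of [17] lies between the class in (iii) and ours, so their value function equals $w$. By Remark 1, their regularity theorem thus extends to every nonnegative superlinear $C^1$ cost and every volatility that satisfies Assumption 2.

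In this generality, the second derivatives need not be continuous.

**Theorem 4.2.** Let $d=1$, $b=0$, $\sigma=1$ and $\mathcal U=\mathcal U_c$, with
$$c(\lambda)=\tfrac34\lambda^{4/3},\qquad U_P(r)=r,\qquad \ell(x)=x,\qquad V(y)=2y+\log\cosh y.$$
Assumptions 1–3 hold, but there is no $t_0\in[0,T)$ for which $w_{yy}$ has a continuous version on $(t_0,T)\times\mathbb R^2$.

## 5 Regularity of $w$ in the concave case

Let $\mathcal P$ be the closed convex hull of $\{\nabla\ell(x)/V'(y):(x,y)\in\mathbb R^{d+1}\}$. This set is compact.

**Assumption 4.** We have $b=0$, the matrix $\sigma$ is constant, $\ell$ is concave, and
$$\mathcal U=\{(\lambda(z),z,k(z)):z\in\mathcal Z\},$$
where $\mathcal Z$ is closed and convex with nonempty interior. The functions $\lambda,k$ are continuous on $\mathcal Z$ and $C^2$ in its interior, and $k(z)\to\infty$ as $|z|\to\infty$. For each $p\in\mathcal P$, the function
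$$\phi_p(z)=p\cdot\lambda(z)-k(z)$$
has negative definite Hessian in the interior of $\mathcal Z$ and has no supergradient at any boundary point.

**Remark 2.** The model of [17] satisfies Assumption 4, with its condition $c_i'''\ge0$ understood for $c_i\in C^3(0,\infty)$. There $\mathcal Z=[0,\infty)^d$ and $\mathcal P\subset(0,\infty)^d$. The functions $\lambda_i=(c_i')^{-1}$ and $k_i=c_i\circ\lambda_i$ satisfy
$$\lambda_i''=-\frac{c_i'''}{(c_i'')^3}\le0,\qquad k_i''=\frac{(c_i'')^2-c_i'c_i'''}{(c_i'')^3}\ge0,\qquad k_i''-z_i\lambda_i''=\lambda_i'>0.$$
Hence $p_i\lambda_i''-k_i''<0$. The condition $c_i''(0)=0$ gives $\phi_p$ an infinite inward slope at the boundary. This verification does not need $\sigma$ to be diagonal.

For the same $\mathcal Z$ and $\ell$, the argument also covers
$$\lambda(z)=\sum_jv_j\lambda_j(v_j\cdot z),\qquad k(z)=\sum_jk_j(v_j\cdot z),$$
where the $v_j$ are finitely many nonzero vectors in $[0,\infty)^d$ that include the coordinate vectors. This is a nonseparable model in which one activity raises several outputs. Positive definite quadratic costs on $\mathbb R^d$ satisfy Assumption 4 as well, with $\mathcal Z=\mathbb R^d$.

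**Theorem 5.1.** Suppose that Assumptions 1–4 hold.

(i) We have $w\in C^{2,1}([0,T]\times\mathbb R^{d+1})$, that is, $w,w_t,Dw,D^2w$ are continuous. Moreover, $w_t+\max_{z\in\mathcal Z}\mathcal L^zw=0$ everywhere. The maximiser $z^*(t,\xi)$ is unique and continuous, and it stays in a compact subset of the interior of $\mathcal Z$.

(ii) For every initial condition there is an optimal control, unique up to null sets. It satisfies $z_s=z^*(s,\xi_s)$ and is adapted to the augmented filtration of $X$. In particular, the payment $U_A^{-1}(Y_T)$ is a functional of the output path.

The proof is in Appendix D.

## 6 Conclusion

Under Assumptions 1–3, the principal's value function has locally bounded second derivatives without separability, concavity or constant volatility. These derivatives can be discontinuous. They are continuous under Assumption 4, which also yields a unique optimal control. We have not treated time-dependent coefficients, control sets for which all three alternatives in Assumption 3 fail, or the existence of optimal controls outside the concave case.

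# Appendices

## A Proof of Lemma 2

Given a $\mathcal U_n$-valued control, let $\tau_0$ be the first time at which the continuous martingale $E_sg(\xi_T)$ is at most $G^-(s,\xi_s)$. Then $\tau_0\le T$. Replace the control by $u_1$ after $\tau_0$. By Lemma 1, the new conditional payoff is at least $G^-$ from $\tau_0$ on. In particular, it is at least the old conditional payoff at $\tau_0$, and hence also before $\tau_0$. The new control is therefore efficient and no worse than the old one.

Now let $u$ be efficient. Jensen's inequality gives
$$E_\tau\pi_T\ge\pi_\tau-N(T-\tau).\tag{13}$$
Together with $\mathcal L^u\pi\le N-k/(2\Lambda)$, this proves the first bound in (5), with $C_0=1+4\Lambda N$.

Put $\chi=\rho_T/\rho_\tau$ and $\psi=U_P'/\rho_\tau$. The function $\psi$ is nonincreasing, $\psi(\pi_\tau)=1$, and $0\le-\psi'/\psi\le\Lambda$. Therefore
$$\chi-1-\log\chi=\int_{\pi_\tau}^{\pi_T}(1-\psi)\frac{-\psi'}{\psi}\,dr\le\Lambda\Big(\pi_T-\pi_\tau-\frac{g(\xi_T)-g(\xi_\tau)}{\rho_\tau}\Big).$$
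By Lemma 1 and efficiency, the conditional expectation of the right side is at most $C$. It follows that
$$E_\tau[\chi+|\log\chi|]\le C.\tag{14}$$
With Jensen's inequality, this gives $\rho_\tau/C\le E_\tau\rho_T\le C\rho_\tau$.

Write $E_s\rho_T=(E\rho_T)\,\mathcal E(M)_s$ for a continuous local martingale $M$. Then
$$\tfrac12E_\tau[\langle M\rangle_T-\langle M\rangle_\tau]=E_\tau\log\frac{E_\tau\rho_T}{\rho_T}\le C,$$
so the BMO norm of $M$ is at most $C$. The reverse Hölder inequality [9, Theorem 3.1] gives $E\,\mathcal E(M)_T^q\le C$, where $q>1$ and $C$ depend only on a bound for this norm. Since $\rho_\tau\le CE_\tau\rho_T$, we obtain (6).

In case (c), (14) gives $E_\tau|\pi_T-\pi_\tau|\le C$. Also $E_\tau\int_\tau^T|\mathcal L^u\pi|\,ds\le3NT$ by (13). So the martingale part of $\pi_s$ has bounded $\mathrm{BMO}_1$ norm. The $\mathrm{BMO}_1$ and $\mathrm{BMO}_2$ norms are equivalent [9, Chapter 2], and hence
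$$E_\tau\int_\tau^T|\sigma^\top(\nabla\ell-V'z)|^2\,ds\le C.$$
Thus $E_\tau\int_\tau^T\hat k\,ds\le C$ in all three cases. Iterating this bound gives $E(\int_t^T\hat k\,ds)^j\le j!\,C^j$ for every integer $j\ge1$, which proves the second bound in (5). ∎

## B Proof of Theorem 4.1

We first prove a verification inequality.

**Lemma 3.** Let $v\in W^{2,1}_{\infty,loc}$ be continuous, with $G^-\le v\le G^+$, and let $\gamma:\mathcal U\to[0,\infty)$ be Borel. Suppose that $v_t+\mathcal L^uv\le-\gamma(u)\rho$ almost everywhere, for each $u\in\mathcal U$. Then every admissible control with $J>-\infty$ satisfies
$$J(t,\xi;u)+E\int_t^T\gamma(u_s)\rho_s\,ds\le v(t,\xi).$$

*Proof.* Let $t<T$. For large $j$, let $\tau_j$ be the exit time of $\xi_s$ from the ball of radius $j$, capped at $T-1/j$. Mollify $v$ at scale $\epsilon<1/j$, averaging over later times only. Since $b$ and $\Sigma$ are Lipschitz in $x$, the result $v^\epsilon$ satisfies
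$$v^\epsilon_t+\mathcal L^uv^\epsilon\le-e^{-C\epsilon}\gamma(u)\rho+C_j\epsilon(1+|z|^2)$$
for every $u$, at every point of the ball and every time up to $T-1/j$. Apply Itô's formula and let $\epsilon\downarrow0$. This gives
$$E\,v(\tau_j,\xi_{\tau_j})+E\int_t^{\tau_j}\gamma(u_s)\rho_s\,ds\le v(t,\xi).$$

By Lemma 1 and Jensen's inequality,
$$v(\tau_j,\xi_{\tau_j})\ge U_P(\pi_{\tau_j}-NT)\ge E_{\tau_j}U_P(\pi_T-2NT).$$
Since $\log U_P'$ is Lipschitz,
$$0\le U_P(r)-U_P(r-2NT)\le C\big(U_P(r+1)-U_P(r)\big).$$
Moreover, $U_P$ lies below an affine function. As $\pi_T$ and $U_P(\pi_T)$ are integrable, so is $U_P(\pi_T-2NT)$. The negative parts of $v(\tau_j,\xi_{\tau_j})$ are therefore uniformly integrable. Since $v(\tau_j,\xi_{\tau_j})\to g(\xi_T)$ almost surely, Fatou's lemma completes the proof. ∎

*Proof of Theorem 4.1.* By Proposition 1, the functions $w^n$ increase locally uniformly to a function $v\le w$ that satisfies (4) and $G^-\le v\le G^+$. The inequality $v_t+\mathcal L^uv\le0$ holds almost everywhere for $u\in\bigcup_n\mathcal U_n$. By continuity in $u$, it holds for all $u\in\mathcal U$. Lemma 3 with $\gamma=0$ gives $w\le v$, so $w=v$. The constant in Proposition 1 is the same for all finite subsets of $\mathcal U$ that contain $u_1,u_2$. This proves (i).

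Each $w^n$ is a viscosity solution of (12) with $\mathcal U_n$ in place of $\mathcal U$. The normalised coefficients are bounded and Lipschitz in $x$, uniformly in $u$, so these operators converge locally uniformly. By stability, $w$ is a viscosity solution of (12). A function in $W^{2,1}_{\infty,loc}$ has a parabolic second-order Taylor expansion almost everywhere, and (ii) follows.

Every $\mathcal U_n$-valued control is a limit in measure of adapted $\mathcal U_n$-valued step controls, and the payoffs converge along this approximation. For a step control, (1) recovers $B$ from $X$ on each successive time interval, because $\sigma$ is invertible. Such a control is therefore adapted to $X$, which proves (iii). ∎

## C Proof of Theorem 4.2

The mechanism is the one familiar from obstacle and Stefan problems. Here $\lambda=z^3$ and $k=\frac34z^4$, with $z\ge0$. By translation in $x$, we can write $w=x-v(t,y)$. Put $f=V-v$. The control $z=0$ and Lemma 1 give $0\le f\le N(T-t)$.

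The quotient in (12) tends to $w_y<0$ as $z\to\infty$, so its supremum is attained. Hence, almost everywhere,
$$f_t+\max_{z\ge0}z^2\big(z-\tfrac34z^2v_y-\tfrac12v_{yy}\big)=0,\qquad v_y\ge1/C.\tag{15}$$
The bracket is largest at $z=2/(3v_y)$, where it equals $1/(3v_y)-v_{yy}/2$. Thus the maximum in (15) is zero whenever $v_yv_{yy}\ge2/3$.

On $(-\infty,0]$, the product $V'V''$ increases strictly from $0$ to $2$. Let $y_*<0$ be the point where it equals $2/3$.

Suppose that $w_{yy}$ is continuous for $t\in(t_0,T)$. Then (15) holds classically there. Let $I$ be a compact subinterval of $(y_*,0)$ with nonempty interior.

**Step 1: $f$ vanishes on $I$ near maturity.** Choose $r,\mu>0$ so small that, for every $y_1\in I$, the function $\bar f=\mu(y-y_1)^2$ satisfies
$$V'-\bar f'>0,\qquad (V'-\bar f')(V''-\bar f'')\ge2/3\qquad\text{for }|y-y_1|\le r.$$
Choose $\delta\in(0,T-t_0)$ with $N\delta\le\mu r^2$.

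Suppose that, for some $\epsilon>0$, the function $f-\bar f-\epsilon(T-t)$ has a positive maximum on $[T-\delta,T]\times[y_1-r,y_1+r]$. At a maximum point, $t<T$ and $|y-y_1|<r$. There $f_t\le-\epsilon$, $f_y=\bar f'$ and $f_{yy}\le\bar f''$. It follows that $v_yv_{yy}\ge2/3$, so $f_t=0$, a contradiction. Thus $f\le\bar f$, and $f(t,y_1)=0$ for $t\ge T-\delta$.

**Step 2: The zero set persists.** Suppose that $f(t_1,\cdot)=0$ on $I$ for some $t_1\in(t_0,T)$. Then $v_yv_{yy}=V'V''>2/3$ on $\{t_1\}\times I$. By continuity, $v_yv_{yy}>2/3$ on $I$ at slightly earlier times, so $f_t=0$ there. Hence $f=0$ on $(t_0,T)\times I$. Since $I$ was arbitrary,
$$f(t,y_*)=f_y(t,y_*)=0\qquad\text{for }t\in(t_0,T).$$

**Step 3: We reach a contradiction.** Put $z_0=2/(3V'(y_*))$. The function $z_0-\frac34z_0^2V'-\frac12V''$ vanishes at $y_*$ and is strictly decreasing on $(-\infty,0]$. Taking $z=z_0$ in (15) therefore gives
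$$f_t+\tfrac12z_0^2f_{yy}+\tfrac34z_0^4f_y<0\qquad\text{on }(t_0,T)\times(-\infty,y_*).$$
Since $f\ge0$, this strict inequality excludes a zero of $f$ in that region. The parabolic Hopf lemma then gives $f_y(t,y_*)<0$, contrary to Step 2. ∎

## D Proof of Theorem 5.1

We identify a control with its component $z$, and we write $M[h]=h^\top Mh$. Constants may now depend on all the data of the model.

**Step 1: Optimal controls exist and stay in a compact set.** The function $g$ is concave, and $Dg$ is everywhere a positive multiple of some $(p,-1)$ with $p\in\mathcal P$. As in [17], we average two initial states and two sensitivities. The resulting terminal state differs from the average of the two terminal states by a vector $\Delta$. The concavity of $\phi_p$ gives $(p,-1)\cdot\Delta\ge0$ for all $p\in\mathcal P$, so adding $\Delta$ does not decrease $g$. Hence $J$ is jointly concave in $(\xi,z)$ on bounded controls.

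Let $W^n$ be the value with controls in $\mathcal Z_n=\mathcal Z\cap\{|z|\le n\}$, for large $n$. It is concave in $\xi$. It is also attained, since $J$ is concave and continuous on a bounded closed convex subset of $L^2$. For an optimal control, $J(t,\cdot\,;z)$ touches $W^n(t,\cdot)$ from below, so $DW^n=E\,Dg(\xi_T)$. By Theorem 4.1(i), the pair $(D^2W^n,W^n_x)/(-W^n_y)$ lies almost everywhere in the compact set
$$\mathcal C=\{M:M\le0,\ |M|\le C\}\times\mathcal P,$$
which does not depend on $n$.

For $(M,p)\in\mathcal C$, put
$$\Psi(M,p;z)=\tfrac12\operatorname{Tr}[a(z)M]+\phi_p(z).$$
We have $\Psi\le\phi_p\le C-k/2$, so $\Psi$ has maximisers in $z$, and they are uniformly bounded. A boundary maximiser would give $\phi_p$ a supergradient there. By strict concavity in the interior, the maximiser $\hat z(M,p)$ is unique, and hence continuous. Thus $K=\hat z(\mathcal C)$ is a compact subset of the interior of $\mathcal Z$. The continuous function
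$$\gamma(z)=\min_{(M,p)\in\mathcal C}\big[\Psi(M,p;\hat z(M,p))-\Psi(M,p;z)\big]$$
is nonnegative, and it is positive outside $K$.

If $K\subset\mathcal Z_n$, then (12) implies $W^n_t+\mathcal L^zW^n\le-\gamma(z)\rho/C$. By Lemma 3, optimal controls for $W^n$ take values in $K$. So $W^n$ is independent of $n$ for large $n$, and it equals $w$ by Theorem 4.1(iii). Consequently $w$ is attained, and
$$w_t+\max_{z\in\mathcal Z}\mathcal L^zw=0\quad\text{almost everywhere}.\tag{16}$$
Applying Lemma 3 to $w$ shows that every optimal admissible control takes values in $K$.

**Step 2: We derive an exact second-order identity.** Shift time so that the problem runs over $[0,\tau]$, where $\tau=T-t$. Let $K'$ be a compact convex neighbourhood of $K$ in the interior of $\mathcal Z$. For an optimal control $z$, define $P_s>0$, $p_s\in\mathcal P$ and $\beta_s$ by
$$P_s\,(p_s,-1)=E_sDg(\xi_\tau),\qquad dP_s=\beta_s\cdot dB_s.$$
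For any $K'$-valued control $z'$ started from $\xi'$,
$$E[Dg(\xi_\tau)\cdot(\xi'_\tau-\xi_\tau)]=Dw(t,\xi)\cdot(\xi'-\xi)+E\int_0^\tau\big[P_s(\phi_{p_s}(z_s')-\phi_{p_s}(z_s))-\sigma\beta_s\cdot(z_s'-z_s)\big]ds.$$
Optimality under bounded perturbations of $z$ therefore gives $\sigma\beta_s=P_s\nabla\phi_{p_s}(z_s)$. In particular, $\beta/P$ is bounded. Taylor's formula now yields
$$w(t,\xi)+Dw(t,\xi)\cdot(\xi'-\xi)-J(t,\xi';z')=\tfrac12E\Big(\bar\Gamma[\xi'_\tau-\xi_\tau]+\int_0^\tau\bar R_s[z'_s-z_s]\,ds\Big).\tag{17}$$
Here $\bar\Gamma$ and $\bar R_s$ are the averages of $-D^2g$ and $-P_s\nabla^2\phi_{p_s}$ along the corresponding segments, with weight $2(1-r)\,dr$ on $[0,1]$. We have $\bar\Gamma\ge0$ and $C^{-1}P_sI\le\bar R_s\le CP_sI$. Taking $\xi'=\xi$ proves that the optimal control is unique.

The identity also gives stability. Let $(t_n,\xi^n)\to(t,\xi)$, with horizons $\tau_n$ and optimal controls $z^n$. Extend all controls beyond their horizons by the same point of $K$. The payoff is continuous in $(t,\xi)$ uniformly over $K$-valued controls, so $J(t,\xi;z^n)\to w(t,\xi)$. By (17), $z^n\to z$ in measure. The terminal states then converge in every $L^j$ with $j<\infty$, and $(P^n,p^n)\to(P,p)$ in measure.

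**Step 3: The Hessian is continuous.** Fix $h\in\mathbb R^{d+1}$. Let $\mathcal H$ be the space of progressively measurable $\zeta$ with $E\int_0^\tau P_s|\zeta_s|^2ds<\infty$. For $\zeta\in\mathcal H$, set
$$\eta(\zeta)=h+\int_0^\tau\nabla(\lambda,k)(z_s)\zeta_s\,ds+e_y\int_0^\tau\zeta_s^\top\sigma\,dB_s,$$
$$\mathcal J(\zeta)=-E\Big(D^2g(\xi_\tau)[\eta(\zeta)]+\int_0^\tau P_s\nabla^2\phi_{p_s}(z_s)[\zeta_s]\,ds\Big),\qquad \mathcal Q(t,\xi)=\inf_{\mathcal H}\mathcal J.$$
Under the probability with density $P_\tau/P_0$, the process $B$ has bounded drift. Since $|D^2g(\xi_\tau)|\le CP_\tau$, the functional $\mathcal J$ is continuous on $\mathcal H$. The infimum may therefore be taken over bounded $\zeta$.

We claim that, whenever $(t_n,\xi^n)\to(t,\xi)$ and $\epsilon_n\downarrow0$,
$$\Delta_n:=\frac2{\epsilon_n^2}\Big(w(t_n,\xi^n)+\epsilon_nDw(t_n,\xi^n)\cdot h-w(t_n,\xi^n+\epsilon_nh)\Big)\longrightarrow\mathcal Q(t,\xi).\tag{18}$$

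For the upper bound, take a bounded $\zeta$, extended by zero. Apply (17) at $(t_n,\xi^n)$ with $\xi'=\xi^n+\epsilon_nh$ and $z'=z^n+\epsilon_n\zeta$. Stability and uniform moment bounds give $\limsup\Delta_n\le\mathcal J(\zeta)$.

For the lower bound, pass to a subsequence along which $\Delta_n$ converges to its lower limit. Apply (17) with $z'$ equal to the optimal control $\tilde z^n$ at $(t_n,\xi^n+\epsilon_nh)$. Both $z^n$ and $\tilde z^n$ converge to $z$ in measure, so the matrices in (17) converge in measure to those in $\mathcal J$. Put
$$\zeta^n=1_{[0,\tau_n]}(\tilde z^n-z^n)/\epsilon_n.$$
The upper bound gives $E\int P^n|\zeta^n|^2ds\le C$, with $C$ now depending on $\xi$ and $h$. By Jensen's and Doob's inequalities, $\sup_s1/P^n_s$ is bounded in every $L^j$. Hence $\zeta^n$ is bounded in the reflexive space $L^{3/2}(\Omega;L^2(0,T))$. A subsequence converges weakly to a progressively measurable $\zeta$ that vanishes after $\tau$.

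Along this subsequence, the difference of the terminal states divided by $\epsilon_n$ converges weakly in $L^1$ to $\eta(\zeta)$. For the stochastic integral, this follows from the Burkholder–Davis–Gundy inequality. For the drift, it follows because the averages of $\nabla(\lambda,k)$ along the segments from $z^n$ to $\tilde z^n$ converge boundedly in measure.

Finally, if $0\le M_n\to M$ in measure and $v_n\rightharpoonup v$ in $L^1$ of a finite measure space, then
$$\liminf\int M_n[v_n]\ge\int M[v].$$
To see this, integrate $M_n[v_n]\ge2M_nv\cdot v_n-M_n[v]$ over Egorov sets on which $M$ and $v$ are bounded. Applying this fact to both terms of (17), we find that $\zeta\in\mathcal H$ and $\liminf\Delta_n\ge\mathcal J(\zeta)$. This proves (18).

Taking a constant sequence $(t_n,\xi^n)$ in (18) shows that $\mathcal Q=-D^2w[h]$ wherever the locally Lipschitz map $Dw(t,\cdot)$ is differentiable. For a general sequence, we can choose $\epsilon_n$ so that $|\Delta_n-\mathcal Q(t_n,\xi^n)|\le1/n$. Then (18) shows that $\mathcal Q$ is continuous. By polarisation, $D^2w$ exists everywhere and is jointly continuous. By (16), so is $w_t$. This proves (i), with
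$$z^*=\hat z\big(D^2w/(-w_y),\,w_x/(-w_y)\big).$$
Itô's formula then shows that the optimal control satisfies $z_s=z^*(s,\xi_s)$.

**Step 4: The optimal control is adapted to the output.** We return to the time interval $[t,T]$. After a Girsanov change of measure, the optimal state solves
$$dX=\sigma\,dB^0,\qquad dY=\big(k(z^*)-z^*\cdot\lambda(z^*)\big)\,ds+z^*\cdot dX\tag{19}$$
for a Brownian motion $B^0$. By the Yamada–Watanabe theorem, it suffices to prove pathwise uniqueness for (19).

Consider any solution of (19), and let $F^\epsilon=(w(\cdot+\epsilon e_y)-w)/\epsilon$. As observed in [17], the quantity $(\partial_t+\mathcal L^{z^*})F^\epsilon$ is nonpositive for $\epsilon>0$ and nonnegative for $\epsilon<0$. Apply Itô's formula to $F^\epsilon$ and let $\epsilon\to0$ from both sides. This gives
$$dw_y(s,\xi_s)=(w_{xy}+z^*w_{yy})\cdot(dX-\lambda(z^*)\,ds).$$
By the first-order condition for $z^*$, the process $P_s=-w_y(s,\xi_s)$ thus satisfies
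$$dP=\Pi^\top\Sigma^{-1}(dX-\lambda(z^*)\,ds),\qquad \Pi=\nabla\lambda(z^*)^\top w_x+w_y\nabla k(z^*).$$

Take two solutions with the same initial state and the same $B^0$. Denote their differences by $\delta$, and stop when either solution leaves a large ball. The constants below may depend on this ball. Since $Dw$ is locally Lipschitz in $\xi$ and $\phi_p$ is uniformly concave on $K'$,
$$|\delta P|\le C|\delta Y|,\qquad |\delta\Pi|\le C(|\delta z|+|\delta Y|),\qquad \delta\Pi\cdot\delta z\le-C^{-1}|\delta z|^2+C|\delta Y||\delta z|.$$
Moreover, $d\langle\delta P,\delta Y\rangle=\delta\Pi\cdot\delta z\,ds$, and $\delta P\,\delta Y\ge0$ by the concavity of $w$. Itô's formula for $\delta P\,\delta Y$ and Young's inequality give, for the stopped processes,
$$E\int_t^s|\delta z_r|^2\,dr\le CE\int_t^s|\delta Y_r|^2\,dr.$$
On the other hand, (19) gives $E|\delta Y_s|^2\le CE\int_t^s|\delta z_r|^2\,dr$. Gronwall's lemma yields $\delta Y=0$. Hence $Y$ and $z$ are adapted to the augmented filtration of $X$, and (ii) follows. ∎
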